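# The Price of an Unknown Risk Tolerance in Mean-Variance Best Arm Identification via Successive Rejects

Claude

*Autonomous unpublished manuscript*

***Abstract*—Risk-controlled best arm identification seeks the arm that minimizes variance minus $\kappa$ times mean. The `RCMAB.SR` algorithm of Yu, King and Lyu needs the risk tolerance $\kappa$ before its first pull. We determine how much of its guarantee can be kept when only an interval containing $\kappa$ is known during exploration. Consider $K$ Gaussian arms with bounded variances and normalized hardness $\mathbf H_2\le h$, where $h\ge 2200K$. Up to absolute constants, the optimal worst-case budget for error probability $\beta\le 1/(8K)$ is**

$$h\Big(\log K+\min\big\{K,\ \sqrt{\ell}\,h^{1/4},\ \sqrt h\big\}\Big)\log\frac1\beta,$$

**where $\ell$ is an explicit logarithmic length of the interval. Thus, for $K\ge\sqrt h$ and large $h$, the usual $h\log K$ becomes $h^{5/4}$ on a fixed nondegenerate interval that avoids zero. It becomes $h^{3/2}$ if the interval contains zero and the means are unrestricted. The upper bound is attained by a new Successive Rejects rule. The lower bound holds for every adaptive algorithm.**

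***Keywords*—Multi-armed bandits; Risk tolerance; Successive rejects; Lower bounds**

## I. Introduction

In fixed-budget best arm identification for Multi-Armed Bandits (MAB), a learner pulls $K$ arms a total of $T$ times and then recommends one of them. Successive Rejects (SR) [1] saves samples by abandoning poor arms early. The budget it needs is of order $\mathbf H_2\log K$, where the hardness $\mathbf H_2$ is determined by the gaps between the arms. Uniform sampling can need order $K\mathbf H_2$.

Yu, King and Lyu [2] extended SR to Risk Control of Best Arm Identification (RCBAI), in which the best arm minimizes $\sigma^2-\kappa\mu$. Their algorithm takes $\kappa$ as an input, and their investment study reports results for six values between $0.5$ and $3$. However, $\kappa$ describes the investor and not the arms. It may be unsettled when the data are collected, or the data may have to serve several investors. It is therefore natural to ask whether their theorem can be improved so that exploration does not need $\kappa$.

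In this paper, we show that this improvement has a polynomial price, and we determine the price up to constants for Gaussian arms when the hardness is at least a constant multiple of $K$. There are three difficulties. The first is that every arm may be best for some $\kappa$, so there is no worst arm to reject. The second is that the final answer may be an arm that was rejected, so estimates of very different accuracy must be compared. The third is that a lower bound needs many arms that are each clearly best for some $\kappa$, although all variances lie in a bounded range.

We overcome the first two with a geometric lemma: in every set of arms, some arm has many close or better competitors at every $\kappa$. Our algorithm, `Cover.SR`, retires such an arm in each phase and keeps its estimate. For the third, we construct a mean-variance frontier on which the geometric count is sharp at all relevant scales. We also give a schedule that needs neither the hardness nor the variance bound, and we treat bounded means.

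## II. Related Work and Preliminary

This section reviews the closest results and then fixes notation.

### A. Related Work

For a criterion known in advance, SR was introduced in [1], and the factor $\log K$ was shown to be necessary in [3]. Sharper error exponents and further limitations appear in [4]–[6]. The mean-variance criterion was brought to bandits in [7], and the fixed-budget bound that we start from is [2, Theorem 2].

A second line of work avoids fixing a criterion by identifying the Pareto set [8], [9]. The closest such paper is [10], which treats mean and risk for bounded payoffs and guarantees accuracy $\epsilon$ with a budget of order $K/\epsilon^2$, up to logarithms. Revealing a preference only after exploration was studied for reinforcement learning in [11], with worst-case accuracy guarantees. To our knowledge, none of these works bounds the error by the gaps at the preference that is eventually chosen.

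We borrow three ideas. Flipping one arm of a multi-scale instance comes from [3]. The independent-set step in Lemma 1 is [12, Lemma 4.2(b)]. The square root in (2) reflects the classical fact that order $\epsilon^{-1/2}$ vertices approximate a bounded planar convex set within $\epsilon$ [13].

### B. Notations

There are $K\ge2$ arms, and $[K]=\{1,\dots,K\}$. Arm $y$ has mean $\mu(y)$ and variance $\sigma^2(y)\le\bar\sigma^2$. Hats denote the sample mean, the unbiased sample variance, and quantities computed from them. The tolerance lies in a nonempty closed interval $I\subseteq[0,\infty)$ with endpoints $\kappa_-\le\kappa_+\le\infty$. Logarithms are natural, and $\phi(\epsilon)=\min\{\epsilon,\epsilon^2\}$.

### C. Definitions

**Definition 1.** *The mean-variance of arm $y$ is $\omega_\kappa(y)=\sigma^2(y)-\kappa\mu(y)$, and $y^*$ is its minimizer. With $s_\kappa=\bar\sigma(\bar\sigma+\kappa)$, the normalized gaps are*

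$$\delta_y=\frac{\omega_\kappa(y)-\omega_\kappa(y^*)}{s_\kappa}.$$

*We sort them as $0=\delta_{(1)}<\delta_{(2)}\le\dots\le\delta_{(K)}$ and put*

$$\mathbf H_2=\max_{k\ge2}k\,\delta_{(k)}^{-2},\qquad \mathbf H_4=\max_{k\ge2}k\,\delta_{(k)}^{-1}.$$

These are the hardness measures of [2] in units of the noise. In this notation, the exponent in [2, Theorem 2] is of order $(T-K)/(\max\{\mathbf H_2,s_\kappa\mathbf H_4\}\log K)$, under the assumption $\bar\sigma\ge1$.

**Definition 2.** *The length of $I$ at scale $\sigma>0$ is*

$$\ell(\sigma)=\int_I\frac{\sigma\,d\kappa}{\kappa(\sigma+\kappa)}\in[0,\infty].\tag{1}$$

*We write $\ell=\ell(\bar\sigma)$ and define, for $\epsilon,q>0$,*

$$N(\epsilon)=\max\Big\{1,\ \min\big\{1/\epsilon,\ \sqrt{\ell/\epsilon}\big\}\Big\},\qquad \theta_\ell(q)=\min\{q,\ell q^2\}.\tag{2}$$

The integral (1) is the length of $I$ in the coordinate $\log\frac{\kappa}{\sigma+\kappa}$. It is zero for a single point and infinite if $0=\kappa_-<\kappa_+$. Otherwise it equals $\log\frac{1+\sigma/\kappa_-}{1+\sigma/\kappa_+}$. Three properties follow directly from the definitions.

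- **(P1)** $N(\epsilon)$ is nonincreasing and $\epsilon N(\epsilon)$ is nondecreasing.
- **(P2)** If $qN(\epsilon)\le1$, then $q\le1$ and $\theta_\ell(q)\le\epsilon$.
- **(P3)** If $\rho\ge1$ and $\sigma\le\rho\bar\sigma$, then $\ell(\sigma)\le\rho\ell$.

**Definition 3.** *The hardness relative to $I$ is $\mathbf H_I=\max_{k\ge2}kN(\delta_{(k)})/\phi(\delta_{(k)})$. Equivalently,*

$$\mathbf H_I=\max\Big\{\mathbf H_2,\ \mathbf H_4,\ \max_{k\ge2}k\min\big\{\delta_{(k)}^{-3},\ \sqrt\ell\,\delta_{(k)}^{-5/2}\big\}\Big\}.\tag{3}$$

*For $h>0$ we also put*

$$M=\min\big\{K,\ \sqrt\ell\,h^{1/4},\ \sqrt h\big\},\qquad B=h(\log K+M).\tag{4}$$

All gaps in (3) are measured at the single tolerance $\kappa$ in question.

## III. Assumptions and Problem

### A. Assumptions

1. Payoffs are independent, and those of arm $y$ follow $\mathcal N(\mu(y),\sigma^2(y))$.
2. The variances lie in $(0,\bar\sigma^2]$. The means are unrestricted, except in Corollary 1.
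3. The best arm is unique at the tolerance in question. Ties at other tolerances are allowed.

### B. Problem Definition

An algorithm is given $I$ and makes at most $T$ pulls, which may be adaptive and randomized. It then outputs a map $\kappa\mapsto a_T(\kappa)\in[K]$. A *task* is a pair $(\nu,\kappa)$, where $\nu$ is the tuple of arm distributions and $\kappa\in I$. The probability of error on this task is

$$e_T(\nu,\kappa)=\mathbb P_\nu[a_T(\kappa)\ne y^*].$$

We want the smallest worst-case error over tasks of a given hardness. When $I$ is a single point, this is the problem of [2].

## IV. Algorithm

### A. Successive Rejects without a Worst Arm

We replace the worst arm by an arm that does not stand out at any tolerance.

**Definition 4.** *Let $\mathbf D$ be a set of $m$ arms carrying numbers $v_y\in[0,\sigma^2]$ and $u_y\in\mathbb R$, where $\sigma>0$. An arm $a\in\mathbf D$ is covered on $I$ at scale $\sigma$ if, for every $\kappa\in I$ and every integer $1\le j\le m/5$, at least $j+1$ arms $y\in\mathbf D$, counting $a$ itself, satisfy*

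$$v_y-\kappa u_y\ \le\ v_a-\kappa u_a+\sigma(\sigma+\kappa)\,\theta_{\ell(\sigma)}(5j/m).\tag{5}$$

Lemma 1 shows that a covered arm always exists. If $I$ is a single point, the worst arm is covered, so the rejection rule of [2] is a special case.

### B. Description of Algorithm

**Algorithm 1** `Cover.SR`

1. **Input** $I$ and integers $n_1\ge\dots\ge n_K\ge2$ with $\sum_m n_m\le T$.
2. Set $\mathbf D\leftarrow[K]$.
3. **For** $m=K,K-1,\dots,1$:
   - Pull each arm of $\mathbf D$ until it has $n_m$ samples.
   - Set $(v_y,u_y)\leftarrow(\hat\sigma^2(y),\hat\mu(y))$ for $y\in\mathbf D$, and $\sigma^2\leftarrow\max_{y\in\mathbf D}v_y$.
   - Choose an arm that is covered on $I$ at scale $\sigma$. Store its pair and retire it from $\mathbf D$.
4. **Return** $a_T(\kappa)=\arg\min_{y\in[K]}(v_y-\kappa u_y)$, using the stored pairs.

The arm retired in phase $m$ is pulled $n_m$ times, so the budget is respected. Unlike in ordinary SR, every retired arm remains eligible for recommendation.

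The algorithm runs in polynomial time. For fixed $a$ and $j$, each inequality (5) is affine in $\kappa$, so the condition can be checked by sorting at most $m$ breakpoints.

## V. Theoretical Analyses

### A. Upper Bounds

**Lemma 1.** *Every nonempty set as in Definition 4 contains a covered arm.*

*Proof.* In this proof, $\ell$ stands for $\ell(\sigma)$. Suppose that no arm is covered. Each $a$ then has a tolerance $\kappa_a$ and an integer $j_a$ for which the set $C_a\ni a$ of arms satisfying (5) has at most $j_a$ elements. Put $q_a=5j_a/m\in(0,1]$.

Draw an arc from $a$ to every other element of $C_a$. Repeatedly choose a vertex whose out-degree in the remaining digraph is at least its in-degree. Add it to a set $S$, and delete it together with its in-neighbours and out-neighbours. Choosing $a$ deletes at most $2|C_a|$ vertices. Hence $S$ is independent and $\sum_{a\in S}j_a\ge m/2$, that is,

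$$\sum_{a\in S}q_a\ge 5/2.\tag{6}$$

In the coordinate $t=\kappa/(\sigma+\kappa)$, the function

$$f_y(t)=\frac{v_y-\kappa u_y}{\sigma(\sigma+\kappa)}=(1-t)\frac{v_y}{\sigma^2}-t\frac{u_y}{\sigma}$$

is affine, with $f_y(0)\in[0,1]$. Let $t_a$ correspond to $\kappa_a$. Independence gives

$$f_b(t_a)>f_a(t_a)+\theta_\ell(q_a)\qquad\text{for distinct }a,b\in S.$$

In particular, the $t_a$ are distinct. Since $|S|\ge3$ by (6), we have $\ell>0$. Label $S$ as $1,\dots,r$ so that $t_1>\dots>t_r\ge0$.

For $i\ge2$, let $g=f_{i-1}-f_i$, $d_i=g(0)$ and $x_i=1-t_i/t_{i-1}\in(0,1]$. Since $g(t_{i-1})<0$,

$$\theta_\ell(q_i)<g(t_i)=x_id_i+(1-x_i)g(t_{i-1})\le x_id_i.$$

Thus $d_i>0$, and $\sum_{i\ge2}d_i\le1$ by telescoping.

If $\ell=\infty$, then $q_i<d_i$ for $i\ge2$, so $\sum_iq_i<2$. If $\ell<\infty$, then $t_r>0$ and $\sum_{i\ge2}x_i\le\log(t_1/t_r)\le\ell$. In this case

$$q_i<\max\big\{d_i,\sqrt{x_id_i/\ell}\big\}\le d_i+\frac{x_i}{2\ell}\qquad(i\ge2),$$

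so $\sum_iq_i<1+1+\frac12$. Both cases contradict (6). □

**Lemma 2.** *Fix a task and let $c(\epsilon)=|\{y:\delta_y\le\epsilon\}|$. Suppose that $\epsilon_1,\dots,\epsilon_K>0$ satisfy, for every $m$,*

$$c(5\epsilon_m)=1\qquad\text{or}\qquad 5\,c(5\epsilon_m)N(\epsilon_m)\le m.\tag{7}$$

*Then Algorithm 1 has*

$$e_T\le4K\sum_{m=1}^K\exp\big(-(n_m-1)\phi(\epsilon_m)/8\big).\tag{8}$$

*Proof.* Generate the payoffs of every arm in advance. Let $E$ be the event that, for all $y$ and $m$, the first $n_m$ payoffs of arm $y$ satisfy

$$|\hat\mu(y)-\mu(y)|\le\epsilon_m\bar\sigma,\qquad|\hat\sigma^2(y)-\sigma^2(y)|\le\epsilon_m\bar\sigma^2.$$

For $Z\sim\chi^2_d$, [14, Lemma 1] gives $\mathbb P[|Z-d|\ge2\sqrt{dx}+2x]\le2e^{-x}$. Take $d=n_m-1$ and $x=d\phi(\epsilon_m)/8$, so that $2\sqrt{dx}+2x\le d\epsilon_m$. Together with the Gaussian tail bound and a union bound, this shows that $\mathbb P[E^c]$ is at most the right side of (8).

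Assume $E$. Consider phase $m$, write $\epsilon=\epsilon_m$, and let $a$ be the retired arm. For $y\in\mathbf D$, the quantity

$$\hat\delta_y=\frac{\hat\omega_\kappa(y)-\omega_\kappa(y^*)}{s_\kappa}$$

is within $\epsilon$ of $\delta_y$. It suffices to prove

$$\hat\delta_a<\delta_{(2)}/2\ \text{ if }a=y^*,\qquad\hat\delta_a>\delta_{(2)}/2\ \text{ if }a\ne y^*.\tag{9}$$

Indeed, this threshold is the same in every phase, so (9) makes the stored value of $y^*$ the smallest.

If $c(5\epsilon)=1$, then $\delta_{(2)}>5\epsilon$ and (9) is immediate.

Otherwise, put $j=c(5\epsilon)$, $q=5j/m$ and $\rho=\sqrt{1+\epsilon}$. By (7), $qN(\epsilon)\le1$, and in particular $j\le m/5$. The scale used in this phase satisfies $\sigma\le\rho\bar\sigma$. By (P2) and (P3),

$$\sigma(\sigma+\kappa)\theta_{\ell(\sigma)}(q)\le\rho^2s_\kappa\min\{1,\rho\epsilon\}\le3\epsilon s_\kappa.\tag{10}$$

The last step uses $\rho^3\le3$ when $\epsilon\le1$, and $\rho^2\le2\epsilon$ when $\epsilon>1$.

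Since $a$ is covered, at least $j+1$ arms satisfy $\hat\delta_y\le\hat\delta_a+3\epsilon$. One of them has $\delta_y>5\epsilon$, and hence $\hat\delta_y>4\epsilon$. Therefore $\hat\delta_a>\epsilon$, which forces $a\ne y^*$. It follows that $\hat\delta_a\ge\delta_{(2)}-\epsilon$ as well. Adding these two inequalities gives (9). □

**Theorem 1.** *Let $T>2K$.*

*(a) For $h\ge K$, there is a schedule depending only on $T,K,h,\ell$ such that, on every task with $\mathbf H_2\le h$, Algorithm 1 has*

$$e_T\le4K^2\exp\Big(-\frac{T-2K}{10^4\,B}\Big).$$

*(b) With $n_m=1+\big\lceil\frac{T-2K}{m(1+\log K)}\big\rceil$, Algorithm 1 uses only $T$, $K$ and $I$. For every $h$ and every task with $\mathbf H_I\le h$, it has*

$$e_T\le4K^2\exp\Big(-\frac{T-2K}{5000\,h(1+\log K)}\Big).$$

*Proof.* (a) Put $x_m=m/(125h)$. With the convention $x/0=\infty$, define

$$\epsilon_m=\min\Big\{\sqrt{x_m},\ \max\Big\{\frac1{5\sqrt h},\ x_m,\ (x_m^2/\ell)^{1/3}\Big\}\Big\}.$$

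This sequence is nondecreasing and lies in $(0,1)$.

We check (7). Suppose that $j=c(5\epsilon_m)\ge2$. Then $j\le25h\epsilon_m^2$, because $\mathbf H_2\le h$. In particular, $\epsilon_m>1/(5\sqrt h)$. The definition of $\epsilon_m$ now gives

$$\epsilon_m^2N(\epsilon_m)=\max\Big\{\epsilon_m^2,\ \min\big\{\epsilon_m,\sqrt{\ell\epsilon_m^3}\big\}\Big\}\le x_m.$$

Hence $5jN(\epsilon_m)\le125hx_m=m$.

Let $W=\sum_m\epsilon_m^{-2}$ and $n_m=1+\lceil(T-2K)\epsilon_m^{-2}/W\rceil$. This is a valid schedule, and Lemma 2 bounds the error by $4K^2\exp(-(T-2K)/(8W))$.

It remains to bound $W$. With $m_1=25\sqrt h$ and $m_2=5^{3/2}\sqrt\ell\,h^{1/4}$,

$$\epsilon_m^{-2}\le\frac{125h}{m}+25h\min\big\{1,\ (m_1/m)^2,\ (m_2/m)^{4/3}\big\}.$$

By comparison with an integral over $(0,\infty)$, the minimum sums to at most $\min\{K,2m_1,4m_2\}\le50M$. Therefore

$$W\le125h(1+\log K)+1250hM\le1250B.$$

(b) The schedule is valid because $\sum_{m\le K}1/m\le1+\log K$. Define $\epsilon_m$ by $\phi(\epsilon_m)=m/(625h)$. If $j=c(5\epsilon_m)\ge2$, then (P1) gives

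$$h\ge\frac{jN(5\epsilon_m)}{\phi(5\epsilon_m)}\ge\frac{jN(\epsilon_m)}{125\,\phi(\epsilon_m)}.$$

This is (7), and Lemma 2 completes the proof. □

The event $E$ does not depend on $\kappa$. For a fixed $\nu$, each bound therefore also controls the probability of erring at *any* tolerance in $I$ whose hardness is at most $h$.

### B. Lower Bounds

**Lemma 3.** *Let $\gamma>0$, and let $n,J\ge1$ be integers with $2n(4^J-1)/3\le K$ and $2^{J-1}\gamma\le1/8$. There is a finite family of tasks, each satisfying*

$$\mathbf H_2\le\max\Big\{4K,\ \frac{2+32n/N(2^{J-1}\gamma)}{\gamma^2}\Big\},\qquad \mathbf H_I\le\max\Big\{8K,\ \frac{2N(\gamma)+32n}{\gamma^2}\Big\},\tag{11}$$

*such that every algorithm has, on one of them,*

$$e_T\ge\frac14\exp\Big(-\frac{160\,T\gamma^2}{nJ}\Big).$$

*Proof.* Dividing the payoffs and $\kappa$ by $\bar\sigma$, we may assume $\bar\sigma=1$. Put $t=\kappa/(1+\kappa)$, so that

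$$\omega_\kappa(y)/s_\kappa=\sigma^2(y)-t\big(\sigma^2(y)+\mu(y)\big).$$

*Step 1: the frontier.* We define a point $t_z$ and a line $\lambda_z(t)=v_z-tb_z$ for each $z\in[0,1]$. If $\ell=0$, let $t_z$ correspond to the only point of $I$, and take $v_z=1/2$ and $b_z=0$.

If $\ell>0$, let $L=\min\{\ell/2,1/\gamma\}$. Since $L<\ell$, we can choose $t_0>0$ so that every $t_z=t_0e^{-Lz}$ corresponds to a tolerance in $I$. Take

$$v_z=\frac12-\frac z4,\qquad b_z=-\frac{e^{Lz}-1}{4Lt_0}.$$

Let $G(z',z)=\lambda_{z'}(t_z)-\lambda_z(t_z)$. This vanishes if $\ell=0$. Otherwise,

$$G(z',z)=\frac{\psi(L(z'-z))}{4L}\ge0,\qquad\psi(x)=e^x-1-x.$$

We claim that, for $\epsilon\ge\gamma$,

$$\{z'\in[0,1]:G(z',z)\le\epsilon\}\text{ is an interval of length at most }12/N(\epsilon).\tag{12}$$

The set is an interval by convexity, and the length bound is trivial if $N(\epsilon)=1$. Otherwise $\ell>0$ and $1/N(\epsilon)=\max\{\epsilon,\sqrt{\epsilon/\ell}\}$.

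For $x\ge0$ we have $\psi(x)\ge x^2/2$. We also have $\psi(-x)\ge x^2/(2+x)$, which is equivalent to $\tanh(x/2)\le x/2$. Hence $\{\psi\le w\}$ has length at most $w+2\sqrt{2w}$. Taking $w=4L\epsilon$ and dividing by $L$ bounds the length in (12) by

$$4\epsilon+\sqrt{32\epsilon/L}\le4\epsilon+\max\big\{8\sqrt{\epsilon/\ell},\ 6\epsilon\big\}\le12/N(\epsilon).$$

*Step 2: the tasks.* An arm of *type* $(z,\xi)$ has variance $v_z+\xi$ and mean $b_z-v_z-\xi$. Its normalized mean-variance is $\lambda_z(t)+\xi$.

Put $\gamma_j=2^j\gamma$. The base instance $\nu$ has layers $j=0,\dots,J-1$. Layer $j$ contains a pair of arms of type $(r/(n4^j),\gamma_j)$ for each $r\in[n4^j]$. All remaining arms are fillers of type $(0,1/2)$.

For a nonfiller arm $a$ of type $(z_a,\xi_a)$, obtain $\nu^a$ from $\nu$ by changing the type of $a$ to $(z_a,-\xi_a)$. Let $\kappa_a$ correspond to $t_{z_a}$. The family consists of the tasks $(\nu^a,\kappa_a)$. All variances lie in $[1/8,1]$.

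In task $(\nu^a,\kappa_a)$, arm $a$ is the unique best arm. Any other arm, of type $(z,\xi)$, has gap

$$\xi_a+\xi+G(z,z_a).\tag{13}$$

*Step 3: hardness.* Fix $k\ge2$ and write $\epsilon=\delta_{(k)}$. If $\epsilon>1/2$, this index contributes at most $4K$ to $\mathbf H_2$ and at most $8K$ to $\mathbf H_I$.

Otherwise, $\gamma\le\xi_a<\epsilon\le1/2$. Let $i\le J-1$ be the largest index with $\gamma_i\le\epsilon$. By (13), every arm with gap at most $\epsilon$, including $a$, lies in a layer $j\le i$ and has $G(z,z_a)\le\epsilon$. By (12),

$$k\le\sum_{j=0}^i2\Big(1+\frac{12n4^j}{N(\epsilon)}\Big)\le4^i\Big(2+\frac{32n}{N(\epsilon)}\Big).$$

Since $4^i=\gamma_i^2/\gamma^2$ and $\gamma_i\le\epsilon$, property (P1) gives

$$\frac{k}{\epsilon^2}\le\frac{2+32n/N(\gamma_i)}{\gamma^2},\qquad\frac{kN(\epsilon)}{\epsilon^2}\le\frac{2N(\gamma)+32n}{\gamma^2}.$$

As $N(\gamma_i)\ge N(\gamma_{J-1})$, this proves (11).

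*Step 4: change of measure.* The two arms of a pair share the same $\kappa_a$. We can therefore select from each pair an arm $a$ with $\mathbb P_\nu[a_T(\kappa_a)\ne a]\ge1/2$.

Let $T_a$ be the number of pulls of $a$. Summing over the selected arms gives $\sum_a\mathbf E_\nu[T_a]\le T$ and $\sum_a\xi_a^{-2}=nJ/\gamma^2$. Thus some selected arm has

$$\xi_a^2\,\mathbf E_\nu[T_a]\le\frac{T\gamma^2}{nJ}.$$

Let $w\ge1/8$ be its variance under $\nu^a$. The Kullback–Leibler divergence between its payoff distributions under $\nu$ and $\nu^a$ is

$$\frac{2\xi_a^2}{w}+\frac12\Big(\frac{2\xi_a}{w}-\log\Big(1+\frac{2\xi_a}{w}\Big)\Big)\le\frac{2\xi_a^2}{w}+\frac{\xi_a^2}{w^2}\le80\xi_a^2.$$

No other arm changes. The chain rule, followed by data processing for the event $\{a_T(\kappa_a)\ne a\}$, yields

$$\frac{80T\gamma^2}{nJ}\ge\mathrm{KL}(\mathbb P_\nu\,\|\,\mathbb P_{\nu^a})\ge\frac12\log\frac1{e_T(\nu^a,\kappa_a)}-\log2.$$

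Rearranging completes the proof. □

**Theorem 2.** *Let $h\ge2200K$. Consider any budget $T$ and any algorithm, even one that knows $h$ and $\bar\sigma$.*

*(a) On some task with $\mathbf H_2\le h$,*

$$e_T\ge\frac14\exp\Big(-\frac{10^5\,T}{B}\Big).$$

*(b) If also $h\le K^2$, then on some task with $\mathbf H_I\le h$,*

$$e_T\ge\frac14\exp\Big(-\frac{10^5\,T}{h\log K}\Big).$$

*Proof.* We repeatedly use $\lfloor x\rfloor\ge x/2$ for $x\ge1$.

(a) Take $\gamma=6/\sqrt h$ and consider two choices in Lemma 3.

- Take $n=1$ and $J=\lfloor\log_4(1+3K/2)\rfloor$. Then $J\ge\frac13\log K$.
- Take $J=1$ and $n=\lfloor\min\{K/2,N(\gamma)\}\rfloor$. Then $n\ge M/12$.

Both choices use at most $K$ arms and satisfy $4^{J-1}\gamma^2\le18K/h\le1/64$. In both, (11) gives $\mathbf H_2\le\max\{4K,34/\gamma^2\}\le h$. One of them has $nJ\ge(\log K+M)/15$. The claim follows because $160\cdot36\cdot15\le10^5$.

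(b) Let $\gamma\in(0,1)$ solve $N(\gamma)/\gamma^2=h/34$, and take

$$n=\lfloor N(\gamma)\rfloor,\qquad J=\big\lfloor\log_4\big(1+3K/(2n)\big)\big\rfloor.$$

Since $N(\gamma)\le1/\gamma$, we have $n^3\le h/34\le K^2/34$. Thus $n\le K^{2/3}/3$, which gives $J\ge\max\{1,\frac19\log K\}$. The construction uses at most $K$ arms, and

$$4^{J-1}\gamma^2\le\frac{K\gamma^2}{2n}\le\frac{34K}{h}\le\frac1{64}.$$

By (11), $\mathbf H_I\le h$. Finally, $nJ/\gamma^2\ge h\log K/612$ and $160\cdot612\le10^5$. □

Theorems 1(a) and 2(a) together give the main result. For $h\ge2200K$ and $\beta\le1/(8K)$, the least budget that guarantees error at most $\beta$ on all tasks with $\mathbf H_2\le h$ is $\Theta(B\log(1/\beta))$, with absolute constants.

When $\ell=\infty$, the construction uses means that are exponentially far apart. The next result shows how the answer changes when the means are bounded.

**Corollary 1.** *Let $I=[0,\infty)$. Suppose that all means lie in $[-R\bar\sigma,R\bar\sigma]$, where $R\ge1$ and $\bar\sigma$ are known. Then the bounds of Theorems 1 and 2 hold with $\ell$ replaced by $\log(1+\sqrt8R)$ in (2)–(4). The upper bounds are attained by a variant of Algorithm 1 that uses $R$ and $\bar\sigma$.*

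*Proof.* Assume $\bar\sigma=1$, and let $\ell=\log(1+\sqrt8R)$.

For the upper bounds, project $\hat\mu$ onto $[-R,R]$ and $\hat\sigma^2$ onto $[0,1]$. This does not increase the estimation errors. Put $\eta=1/(2R)$, $u_y=\hat\mu(y)$ and $v_y=\hat\sigma^2(y)+\eta(\hat\mu(y)+R)\in[0,2]$. Then

$$v_y-(\kappa+\eta)u_y=\hat\omega_\kappa(y)+\tfrac12.$$

Retire an arm that is covered on $[\eta,\infty)$ at scale $\sqrt2$, and recommend according to the stored $\hat\omega_\kappa$. That interval has length $\ell$ at that scale. Whenever $qN(\epsilon)\le1$, the slack in (5) is

$$\sqrt2(\sqrt2+\kappa+\eta)\theta_\ell(q)\le3\epsilon s_\kappa.$$

This replaces (10). The rest of the proofs of Lemma 2 and Theorem 1 is unchanged.

For the lower bounds, apply Lemma 3 to $[1/(\sqrt8R),\infty)\subset I$, which has length $\ell$ at scale $1$. In that construction,

$$|b_z|\le\frac{e^L}{4t_0}=\frac1{4t_1}\le\frac{1+\sqrt8R}{4}\le R.$$

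All means therefore lie in $[-R-1,0]\subseteq[-2R,0]$. Adding $R$ to every mean changes neither the gaps nor the divergences. □

## VI. Examples

This section illustrates the theorems analytically. We ran no experiments.

### A. Four Settings

Table I assumes $\sqrt h\le K\le h/2200$ and $h\to\infty$, with $I$, $\bar\sigma$ and $R$ fixed. The second row uses the range of tolerances from the investment study in [2].

TABLE I. Optimal budget per unit of $\log(1/\beta)$, up to constants.

| Known during exploration | $\ell$ | Budget |
|---|---|---|
| $\kappa$ itself | $0$ | $h\log K$ |
| $\kappa\in[0.5,3]$, with $\bar\sigma=1$ | $\log(9/4)$ | $h^{5/4}$ |
| $\kappa\ge0$, means in $[-R\bar\sigma,R\bar\sigma]$ | $\log(1+\sqrt8R)$ | $\sqrt\ell\,h^{5/4}$ |
| $\kappa\in[0,\kappa_+]$ with $\kappa_+>0$, means unrestricted | $\infty$ | $h^{3/2}$ |

The first row recovers the familiar rate of [1]–[3]. For $K$ proportional to $h$, uniform sampling needs order $h^2$, so adaptivity still gives a polynomial saving in the other rows.

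The powers $5/2$ and $3$ in (3) cannot be lowered. For $p\ge2$, the condition $\mathbf H_2\le h$ implies $\max_{k\ge2}k\delta_{(k)}^{-p}\le h^{p/2}$. A version of Theorem 1(b) with $p<5/2$ for some $\ell>0$, or with $p<3$ for $\ell=\infty$, would thus contradict Theorem 2(a).

### B. Approximate or Late Knowledge of the Tolerance

Formula (4) shows how precisely $\kappa$ must be known. As $K\to\infty$ with $h\ge2200K$, the rate $h\log K$ survives if and only if $\ell=O((\log K)^2/\sqrt h)$.

A short follow-up experiment does not remove the price. Let $\ell>0$ and $h\ge2200K$, and allow $T'$ further pulls after $\kappa$ is revealed. Use the second choice in the proof of Theorem 2(a). In Step 4 of Lemma 3, the first-stage pull counts still do not depend on $\kappa$, and the further pulls add at most $80\gamma^2T'$ to the divergence. Some task with $\mathbf H_2\le h$ then has error at least

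$$\frac14\exp\Big(-10^5\Big(\frac{T}{hM}+\frac{T'}{h}\Big)\Big).$$

For small $\beta$, either the first stage needs order $hM\log(1/\beta)$ pulls or the follow-up needs order $h\log(1/\beta)$ pulls.

## VII. Conclusion

We determined how far the guarantee of `RCMAB.SR` extends when the risk tolerance is withheld during exploration. For Gaussian arms with bounded variances and $\mathbf H_2\le h$, where $h\ge2200K$, the factor $\log K$ must be replaced by $\log K+\min\{K,\sqrt\ell h^{1/4},\sqrt h\}$, and `Cover.SR` attains this rate. Our constants are not optimized. Sharp constants, the optimal rate for $h<2200K$, and criteria with more than one unknown parameter remain open.

## References

[1] J.-Y. Audibert, S. Bubeck, and R. Munos, "Best arm identification in multi-armed bandits," in *COLT*, 2010.

[2] X. Yu, I. King, and M. R. Lyu, "Risk control of best arm identification in multi-armed bandits via successive rejects," in *ICDM*, 2017.

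[3] A. Carpentier and A. Locatelli, "Tight (lower) bounds for the fixed budget best arm identification bandit problem," in *COLT*, 2016.

[4] A. Barrier, A. Garivier, and G. Stoltz, "On best-arm identification with a fixed budget in non-parametric multi-armed bandits," in *ALT*, 2023.

[5] P.-A. Wang, R.-C. Tzeng, and A. Proutiere, "Best arm identification with fixed budget: A large deviation perspective," in *NeurIPS*, 2023.

[6] M. Goldberger, "Fundamental limitations of fixed-budget best-arm identification," arXiv:2607.11635, 2026.

[7] A. Sani, A. Lazaric, and R. Munos, "Risk-aversion in multi-armed bandits," in *NIPS*, 2012.

[8] P. Auer, C.-K. Chiang, R. Ortner, and M. Drugan, "Pareto front identification from stochastic bandit feedback," in *AISTATS*, 2016.

[9] C. Kone, E. Kaufmann, and L. Richert, "Bandit Pareto set identification: The fixed budget setting," in *AISTATS*, 2024.

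[10] S. Nonaga, K. Tabata, Y. Mizuno, and T. Komatsuzaki, "Risk-averse best arm set identification with fixed budget and fixed confidence," arXiv:2506.22253, 2025.

[11] J. Wu, V. Braverman, and L. F. Yang, "Accommodating picky customers: Regret bound and exploration complexity for multi-objective reinforcement learning," in *NeurIPS*, 2021.

[12] S. Spiro, "Generalized quasikernels in digraphs," arXiv:2404.07305, 2024.

[13] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *Journal of Approximation Theory*, vol. 10, pp. 227–236, 1974.

[14] B. Laurent and P. Massart, "Adaptive estimation of a quadratic functional by model selection," *The Annals of Statistics*, vol. 28, no. 5, pp. 1302–1338, 2000.
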